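# Calibrating $L_1$ bands for the Grenander estimator without a second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a density with a bounded second derivative, Kosorok's smoothed bootstrap gives an $L_1$ confidence band around the Grenander estimator whose radius is within order $n^{-1/2}$ of the actual error. We ask what any method can achieve with only one derivative. We consider densities $f$ on $[0,1]$ for which $f$ and $-\dot f$ lie between known positive constants. When $\dot f$ is merely continuous, the critical exponent is $4/9$: the error can be estimated to within $n^{-\gamma}$ at all such densities if $\gamma<4/9$, and it cannot if $\gamma>4/9$. When $\dot f$ is Hölder of order $s<1/4$, we give upper and lower bounds for the minimax exponent. They agree on an infinite sequence of intervals of $s$, with a different formula on each. Without continuity of $\dot f$, some exponent larger than $1/3$ is still attainable.

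## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a decreasing density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $\mathbb F_n$. The Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant of $\mathbb F_n$. Its $L_1$ error and risk are

$$L_n(f)\equiv\int_0^1|\hat f_n(t)-f(t)|\,dt,\qquad R_n(f)\equiv \mathrm E_fL_n(f).$$

A band $\{g:\|\hat f_n-g\|_1\le\hat r_n\}$ covers $f$ exactly when $\hat r_n\ge L_n(f)$. Choosing a good radius therefore amounts to estimating $L_n(f)$.

Groeneboom, Hooghiemstra and Lopuhaä [11] showed, assuming a bounded second derivative, that $L_n(f)$ has normal fluctuations of order $n^{-1/2}$ around a multiple of $n^{-1/3}\int|f\dot f|^{1/3}$. Kosorok [16] estimated this centering with a supersample smoothed bootstrap and obtained a radius $\hat r_n=L_n(f)+O_P(n^{-1/2})$. He also observed that, with this much smoothness, kernel estimators converge faster than $\hat f_n$. He asked whether the assumptions can be weakened until that advantage disappears.

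Related questions have received much attention. Sen, Banerjee and Woodroofe [19] studied the pointwise bootstrap. Durot, Kulikov and Lopuhaä [8] found the limit law of the uniform error, and Durot and Musta [9] bootstrapped the $L_p$ error in the Cox model. The weakest published condition we know for the central limit theorem of [11] is that of Durot [7], who requires $\dot f$ to be Hölder of order greater than $3/4$.

We study much rougher densities and allow arbitrary procedures. Our first result is that the exponent $1/2$ becomes $4/9$ when the second derivative is replaced by continuity of the first. The second is that the passage from $1/2$ to $4/9$ along the Hölder scale goes through infinitely many regimes. The third is that a radius asymptotically equivalent to $L_n(f)$ is available uniformly over a class on which $\hat f_n$ has the minimax rate. All three assume known positive upper and lower bounds on $f$ and $-\dot f$.

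This behavior differs from the two familiar patterns in functional estimation. Smooth integral functionals have a single elbow in their rate (Bickel and Ritov [2], Birgé and Massart [4], Kerkyacharian and Picard [13]). For the $L_1$ norm of a signal, the plug-in rate can be improved only by logarithmic factors (Lepski, Nemirovski and Spokoiny [17]). The risk $R_n$ is close to an analytic functional, but its $m$th derivative has size about $n^{(m-1)/3}$. Terms of arbitrarily high degree can therefore determine the rate.

Several of our tools are borrowed. The lower bounds use priors with matching moments, as in [17] and Cai and Low [5]. The upper bounds use a Taylor expansion with each factor estimated from a separate subsample, as in Koltchinskii and Li [14]. The expansion is truncated across resolutions in the spirit of [13] and Robins et al. [18]. Localization and strong approximation are used as in [7, 11].

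Section 2 states the results and expands the risk. Section 3 proves the lower bounds, Section 4 constructs the estimator, and Section 5 discusses what remains open.

## 2. $L_1$ error

Fix $B\ge3$. Let $\mathcal F$ be the set of differentiable densities on $[0,1]$ that satisfy

A1. $1/B\le f\le B$; and

A2. $1/B\le-\dot f\le B$.

These are uniform versions of assumptions A1 and A2 of [16], with the added requirement $f(1)>0$. The minimax $L_1$ risk over $\mathcal F$ has order $n^{-1/3}$, by the usual hypercube argument (see Birgé [3]).

Let $\mathcal F^0$ consist of the $f\in\mathcal F$ with $\dot f$ continuous. For $s>0$, let $\mathcal F^s$ consist of those with $|\dot f(x)-\dot f(y)|\le B|x-y|^s$ for all $x,y$. For a statistic $\hat L_n$, write

$$e_n(f,\gamma)\equiv \mathrm P_f\big(|\hat L_n-L_n(f)|>n^{-\gamma}\big).$$

Statistics may use auxiliary randomization, so all resampling methods are included.

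**Theorem 2.1.**

(i) *For each $\gamma<4/9$ there are statistics $\hat L_n$, constructed from $B$ and $\gamma$, such that $e_n(f,\gamma)\to0$ for every $f\in\mathcal F^0$. The convergence is uniform on every subset with equicontinuous derivatives.*

(ii) *For each $\gamma>4/9$ and every sequence of statistics, there is an $f\in\mathcal F^0$ with $\limsup_n e_n(f,\gamma)\ge1/2$. Such $f$ form a residual subset of $\mathcal F^0$ in the $C^1$ topology.*

For the Hölder classes, define

$$\gamma_m(s)\equiv\frac12-\frac{(m-1)(1-2ms)}{6\{(3+2s)m-1\}},\qquad \gamma_*(s)\equiv\inf_{m\ge1}\gamma_m(s),$$

where $m$ is an integer. Since $\gamma_m(0)=(4m-1)/(9m-3)$, we have $\gamma_*(0)=4/9$. With $y_m=(3+2s)m-1$,

$$\gamma_{m+1}(s)-\gamma_m(s)=\frac1{3(3+2s)}\Big\{s-\frac{3(1+s)}{y_my_{m+1}}\Big\}.$$

The quantity $sy_my_{m+1}/(1+s)$ increases in both $s$ and $m$. The difference thus has a unique positive zero $s_m$, and $s_m\downarrow0$. It follows that

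$$\gamma_*=\gamma_m\quad\text{on }[s_m,s_{m-1}].$$

The first values are $s_1=1/4$, $s_2\approx0.0721$, $s_3\approx0.0336$ and $s_4\approx0.0193$.

Let $\psi$ be the density of Chernoff's variable $\mathbb C=\arg\max_x\{W(x)-x^2\}$, where $W$ is two-sided Brownian motion. Put

$$\mathcal M\equiv\{m\ge2:\psi^{(m-2)}(0)\ne0\}.$$

Groeneboom [10] proved that $\psi(x)=\frac12g(x)g(-x)$, where $g$ has Fourier transform $2^{1/3}/\mathrm{Ai}(i2^{-1/3}y)$. This transform is $O(e^{-c|y|^{3/2}})$, so $\psi$ is entire. As $\psi$ is even and is not a polynomial, $\mathcal M$ is an infinite set of even integers. It contains $2$, because $\psi$ is also log-concave (Balabdaoui and Wellner [1]) and so has its mode at zero.

**Theorem 2.2.** *Let $0<s<1/4$.*

(i) *If $\gamma<\gamma_*(s)$, there are statistics with $\sup_{\mathcal F^s}e_n(f,\gamma)\to0$.*

(ii) *If $m\in\mathcal M$, $2ms<1$ and $\gamma>\gamma_m(s)$, then every sequence of statistics satisfies $\liminf_n\sup_{\mathcal F^s}e_n(f,\gamma)\ge1/2$.*

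*In particular, for each of the infinitely many $m\in\mathcal M$, the minimax exponent equals $\gamma_m(s)$ for $s_m\le s<s_{m-1}$.*

For the last assertion, note that $\gamma_m(s)\le\gamma_2(s)<1/2$ on this interval, which implies $2ms<1$. The first regime is $\gamma_2(s)=(7+8s)/(15+12s)$. Extrapolating it to $s=0$ would give $7/15$, which Theorem 2.1 rules out.

**Theorem 2.3.** *There are $\gamma=\gamma(B)>1/3$ and statistics with $\sup_{\mathcal F}e_n(f,\gamma)\to0$.*

These theorems have the following meaning for confidence bands.

**Corollary 2.1.**

(i) *In Theorems 2.1(i), 2.2(i) and 2.3, the radius $\hat r_n=\hat L_n+n^{-\gamma}$ satisfies $L_n(f)\le\hat r_n\le L_n(f)+2n^{-\gamma}$ with probability tending to one. If $\gamma>1/3$, then $\hat r_n/L_n(f)\to1$ in probability. Both statements hold with the uniformity given in the theorems.*

(ii) *Let $s,m,\gamma$ be as in Theorem 2.2(ii). If $\liminf_n\inf_{\mathcal F^s}\mathrm P_f(\hat r_n\ge L_n(f))\ge1-\alpha$, then*

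$$\liminf_n\sup_{f\in\mathcal F^s}\mathrm P_f\big(\hat r_n>L_n(f)+n^{-\gamma}\big)\ge1-\alpha .$$

*For each $\gamma>4/9$, this applies to all sufficiently small $s>0$.*

The proofs rest on three lemmas. Below, $c$ and $C$ are positive constants that depend only on $B$. Constants $c'$, $C'$ and those implicit in $O(\cdot)$ may also depend on other fixed parameters. Throughout, $n$ is sufficiently large.

For a bounded upper semicontinuous function $G$ on a closed interval $J$, let $S_JG$ be the left derivative of its least concave majorant. At interior points we have the min-max formula

$$S_JG(t)=\inf_{x\in J,\,x<t}\ \sup_{y\in J,\,y\ge t}\frac{G(y)-G(x)}{y-x}.\tag{2.1}$$

The first lemma uses the bounded differences method of Devroye [6].

**Lemma 2.1.** $\operatorname{Var}_fL_n(f)\le1/n$.

*Proof.* Remove one jump of size $1/n$ from $\mathbb F_n$. By (2.1), the slope of the majorant cannot increase at any point, while its integral falls by $1/n$. Its $L_1$ change is therefore $1/n$. So replacing one observation changes $L_n(f)$ by at most $2/n$, and the Efron–Stein inequality bounds the variance by $\frac14n(2/n)^2$. $\square$

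We next replace the risk by a sum of local Gaussian risks. Fix $D>0$ and put

$$\ell\equiv D(\log n/n)^{1/3},\qquad\lambda\equiv(12Bn\ell)^{1/2}.$$

A *block* is an interval $I=[(i-1)\ell,i\ell]$ contained in $[n^{-1/4},1-n^{-1/4}]$. Its *window* $J$ is the concentric interval of length $3\ell$. Given a number $p_I\in[1/B,B]$ and a bounded function $v$, let $Y_I^v$ be the process on $J$ with

$$dY_I^v(x)=v(x)\,dx+(p_I/n)^{1/2}dW(x).$$

Its starting value is irrelevant. Define

$$\rho_I(f)\equiv\int_I\mathrm E|S_JY_I^f(t)-f(t)|\,dt=\int_I\mathrm E|S_JY_I^{f-f(t)}(t)|\,dt .$$

Taking $x$ or $y$ in (2.1) to be an endpoint of $J$ shows that, for $t\in I$,

$$\{\mathrm E|S_JY_I^v(t)|^2\}^{1/2}\le\sup_J|v|+C(n\ell)^{-1/2}.\tag{2.2}$$

In particular, $\rho_I(f)\le C'\ell^2$ for $f\in\mathcal F$.

**Lemma 2.2.** *Fix $A<\infty$. Uniformly over $f\in\mathcal F$ and over all choices of the $p_I$ with $\sup_J|f-p_I|\le A\ell$,*

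$$\Big|R_n(f)-\sum_I\rho_I(f)\Big|\le C'\big(n^{-1/2}\log n+\ell\,n^{-cD^3}\big).$$

*Proof.* Write $E_n=\mathbb F_n-F$. Apply Bernstein's inequality to the number of observations in an interval, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. This gives

$$\mathrm P\Big(\sup_{|x-x_0|\le h}|E_n(x)-E_n(x_0)|\ge y\Big)\le Ce^{-cny^2/(h+y)}.\tag{2.3}$$

A union bound over a grid shows that, outside an event of probability $C/n$,

$$|E_n(y)-E_n(x)|\le C\{(y-x)\log n/n\}^{1/2}\quad\text{whenever }y-x\ge\log n/n.\tag{2.4}$$

Under (2.4), formula (2.1) gives

$$|S_V\mathbb F_n(t)-f(t)|\le Bh+C\{\log n/(nh)\}^{1/2}\tag{2.5}$$

whenever $[t-h,t+h]\subset V\subset[0,1]$ and $h\ge\log n/n$. Exceptional events of probability $O(1/n)$ contribute $O(n^{-1/2})$ to the expectations below, even after summing over blocks. This is because the empirical $L_1$ errors are at most $2$, while (2.2) and Cauchy–Schwarz control the Gaussian ones.

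First consider the two end strips not covered by blocks. The majorant of $\mathbb F_n$ is within $\|E_n\|_\infty$ of $F$. Hence the points within $n^{-1/2}$ of $0$ or $1$ contribute $O(n^{-1/2}\log n)$ to $L_n(f)$. The rest of the strips contribute no more than this order, by (2.5) with $h=\min(t,1-t,\ell)$.

Next we localize. Let $x_0$ be the midpoint of one of the outer thirds of $J$. Any maximizer of $\mathbb F_n(x)-f(x_0)x$ is a point where $\mathbb F_n$ touches its majorant. By A2,

$$F(x)-F(x_0)-f(x_0)(x-x_0)\le-(x-x_0)^2/(2B).$$

Apply (2.3) with $h=2^k\ell$ and $y=h^2/(8B)$, and sum over $k\ge0$. The maximizer is then within $\ell/2$ of $x_0$, except with probability $Ce^{-cn\ell^3}$. When both outer thirds contain a touching point, the local and global majorants agree between these points, so $\hat f_n=S_J\mathbb F_n$ a.e. on $I$. Otherwise (2.5) bounds their difference on $I$ by $C'\ell$. Replacing $\hat f_n$ by $S_J\mathbb F_n$ on every block therefore costs $O(\ell n^{-cD^3})$.

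Finally we couple. By Komlós, Major and Tusnády [15], we may assume that, outside an event of probability $C/n$,

$$\sup_x\Big|E_n(x)-n^{-1/2}\Big\{\int_0^x\sqrt f\,dW-F(x)Z\Big\}\Big|\le\frac{C\log n}n,\qquad Z=\int_0^1\sqrt f\,dW.$$

On $J$, the martingale $n^{-1/2}\int(\sqrt f-\sqrt{p_I})\,dW$ has variance $O(\ell^3/n)$. Also, $F$ is within $O(\ell^2)$ of an affine function with slope $p_I$. So, outside an event of probability $O(1/n)$, the difference $\mathbb F_n-Y_I^f$ is within $\eta=C'\log n/n$ of an affine function on $J$ with slope $O(n^{-1/2}\log n)$.

If $|G-\tilde G|\le\eta$ on $J$, their majorants also differ by at most $\eta$. Comparing chords of length $r$ gives

$$|S_J\tilde G(t)-S_JG(t)|\le S_JG(t-r)-S_JG(t+r)+2\eta/r .$$

Take $G=\mathbb F_n$ and $r=n^{-1/2}$. By (2.5), the integral of the right side over $I$ is $O(r\ell+\eta\ell/r)$. Hence

$$\int_I|S_J\mathbb F_n-S_JY_I^f|=O(\ell n^{-1/2}\log n).$$

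There are at most $1/\ell$ blocks, and the lemma follows. $\square$

Although the absolute value is not smooth, the Gaussian risks have convergent power series. Let $g$ be a reference function with $|g-f|\le A\ell$ on the windows. For $t\in I$, take the Wiener chaos expansion (see Janson [12])

$$|S_JY_I^{g-g(t)}(t)|=\sum_{m\ge0}(m!)^{-1/2}\,\mathcal W_m(k_{t,m}).$$

Here $\mathcal W_m$ is the $m$-fold Wiener integral and $k_{t,m}\in L_2(J^m)$ is symmetric. By (2.2), $\sum_m\|k_{t,m}\|^2\le C'\ell^2$. The Cameron–Martin formula and the identity $\exp(\int v\,dW-\frac12\int v^2)=\sum_m\mathcal W_m(v^{\otimes m})/m!$ give

$$\mathrm E|S_JY_I^{g-g(t)+v}(t)|=\sum_{m\ge0}\frac{(n/p_I)^{m/2}}{\sqrt{m!}}\langle k_{t,m},v^{\otimes m}\rangle.\tag{2.6}$$

Define the symmetric multilinear forms

$$T_m(u_1,\ldots,u_m)\equiv\sum_I\frac{(n/p_I)^{m/2}}{\sqrt{m!}}\int_I\Big\langle k_{t,m},\bigotimes_{i=1}^m\{u_i-u_i(t)\}\Big\rangle dt .$$

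They depend on $g$ and the $p_I$, but not on $f$. From now on, suprema of their arguments are taken over the union of the windows.

**Lemma 2.3.** *We have $\sum_I\rho_I(f)=\sum_{m\ge0}T_m(f-g,\ldots,f-g)$. Moreover, with $C'$ not depending on $m$:*

(i) *$|T_m(u_1,\ldots,u_m)|\le C'\ell\lambda^m(m!)^{-1/2}\prod_i\|u_i\|_\infty$.*

(ii) *Suppose $u_2,\ldots,u_m$ are independent random functions with $\sup_x\mathrm Eu_i(x)^2\le a_i^2$. Then $T_m(u,u_2,\ldots,u_m)=\int\kappa u$ for a function $\kappa$ determined by $u_2,\ldots,u_m$, and*

$$\Big(\mathrm E\int\kappa^2\Big)^{1/2}\le C'\ell\lambda^m(m!)^{-1/2}\prod_{i\ge2}a_i .$$

*Proof.* For the series, take $v=(f-g)-(f-g)(t)$ in (2.6) and integrate over $t$. Part (i), which also justifies the termwise integration, follows from Cauchy–Schwarz and $\int_J\{u-u(t)\}^2\le12\ell\|u\|_\infty^2$.

For (ii), let $q_t\in L_2(J)$ be the result of integrating $k_{t,m}$ against $\bigotimes_{i\ge2}\{u_i-u_i(t)\}$. By independence,

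$$\mathrm E\|q_t\|^2\le C'\ell^2\prod_{i\ge2}(12\ell a_i^2).$$

Now $\int_I\langle q_t,u-u(t)\rangle dt=\int_J\kappa_Iu$, where

$$\kappa_I(x)=\int_Iq_t(x)\,dt-\mathbf 1\{x\in I\}\int_Jq_x(y)\,dy .$$

Cauchy–Schwarz gives $\int\kappa_I^2\le8\ell\int_I\|q_t\|^2dt$. Set $\kappa=\sum_I(n/p_I)^{m/2}(m!)^{-1/2}\kappa_I$. The bound follows because there are at most $1/\ell$ windows and almost every point lies in at most three. $\square$

## 3. Lower bounds

A rapid oscillation added to $f$ has little effect on the distribution of $\hat f_n(t)$, but it does move the target $f(t)$. The risk therefore depends on the moments of the amplitudes, with coefficients given by derivatives of Chernoff's density. We arrange for two laws of the amplitudes to differ first in their $m$th moment.

**Proposition 3.1.** *Let $s\ge0$, $m\in\mathcal M$, $2ms<1$ and $\gamma>\gamma_m(s)$. Let $f_0\in\mathcal F^0$ satisfy A1–A2 with strict inequalities and be linear on a nondegenerate interval $V$. There are two sequences of priors on densities $f=f_0+u$, and numbers $t_n$, with the following properties. Here $\mathrm P^0$ and $\mathrm P^1$ are the joint laws of $f$ and the sample.*

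(i) *The $C^1$ norm of $u$ and the $s$-Hölder seminorm of $\dot u$ are at most $C'/\log n$.*

(ii) *The total variation distance between the two marginal laws of the sample tends to zero.*

(iii) *$\mathrm P^0(L_n(f)<t_n-n^{-\gamma})\to1$ and $\mathrm P^1(L_n(f)>t_n+n^{-\gamma})\to1$.*

*Proof.* Choose $D$ so that $cD^3\ge1$ in Lemma 2.2. Choose $h$, with $\ell/h$ an integer, and $a$ such that

$$h\sim n^{-m/\{(3+2s)m-1\}},\qquad a=h^{1+s}/\log n .$$

Since $2ms<1$, both $h/\ell$ and $\lambda a$ are $O(n^{-c'})$. Also, $nh$ grows at least like $n^{3/5}$.

Call a block *active* if its window lies in $V$, and divide the active blocks into cells of length $h$. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $|\phi|\le1$. Let $\phi_k(x)=\phi((x-x_k)/h)$, where $x_k$ is the left endpoint of cell $k$. Put

$$u=a\sum_k\xi_k\phi_k .$$

Under the two priors, the $\xi_k$ are i.i.d. with densities $(1\pm P_m)/2$ on $[-1,1]$, where $P_m$ is the Legendre polynomial. Their moments $\mu_r^\pm$ agree for $r<m$ and differ for $r=m$, and $\mu_1^\pm=0$.

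Part (i) follows from $|\dot u|\le C'h^s/\log n$ and $|\ddot u|\le C'h^{s-1}/\log n$. In particular, $f\in\mathcal F$.

For (ii), note that the cell probabilities do not depend on $\xi$. We may therefore condition on the cell counts $n_k$, after which the cells are independent under each prior. With probability tending to one, $n_k\le2Bnh$ for all $k$. In cell $k$, the mixture likelihood ratios relative to $f_0$ are

$$Q_\pm=\mathrm E_\xi^\pm\prod_{X_i\in\text{cell }k}\{1+\xi\, y(X_i)\},\qquad y=a\phi_k/f_0 .$$

Under $f_0$, the $y(X_i)$ are conditionally independent, centered and bounded by $Ba$. Expanding the product and using orthogonality gives

$$\mathrm E_{f_0}(Q_+-Q_-)^2\le4\sum_{r\ge m}\binom{n_k}r(Ba)^{2r}\le C'(nha^2)^m,$$

because $nha^2\to0$. Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $Q_-\ge\exp(-n_kB^2a^2)\ge1/2$. The chi-square divergence in one cell is thus at most $C'(nha^2)^m$. Over all cells it is at most

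$$\exp\{C'h^{-1}(nha^2)^m\}-1=O((\log n)^{-2m}).$$

This proves (ii).

For (iii), take $g=f_0$ and let $p_I$ be the value of $f_0$ at the center of $I$. Let $\Delta_n$ be the difference between the two prior means of $\sum_I\rho_I(f)$. The term $T_r(u,\ldots,u)$ is a polynomial of degree $r$ in $\xi$. Its two means agree when $r<m$. When $r=m$, only the pure powers $\xi_k^m$ contribute to their difference. Lemma 2.3 gives

$$\Delta_n=(\mu_m^+-\mu_m^-)\,a^m\sum_kT_m(\phi_k,\ldots,\phi_k)+O(\ell(\lambda a)^{m+1}).\tag{3.1}$$

Put $\Phi(t)=\sum_k\phi_k(t)^m$, which is nonnegative since $m$ is even. For $t\in I$,

$$\Big\|\sum_k\{\phi_k-\phi_k(t)\}^{\otimes m}-\Phi(t)1^{\otimes m}\Big\|_{L_2(J^m)}\le C'\ell^{m/2}(h/\ell)^{1/2}.$$

To see this, note that the cell containing $t$, if there is one, contributes $\Phi(t)1^{\otimes m}$ with an error of norm $O(h^{1/2}\ell^{(m-1)/2})$. The other cells contribute at most $3\ell/h$ orthogonal tensors, each of norm at most $h^{m/2}$.

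Let $\theta_m(t)$ be the $m$th Taylor coefficient at zero of $z\mapsto\mathrm E|Z_t+z|$, where $Z_t=S_JY_I^{f_0-f_0(t)}(t)$. Applying (2.6) to constant $v$, we obtain

$$\sum_kT_m(\phi_k,\ldots,\phi_k)=\int\Phi(t)\theta_m(t)\,dt+O\big(\ell\lambda^m(h/\ell)^{1/2}\big).\tag{3.2}$$

We now evaluate $\theta_m$ on the active blocks. Let $-q$ be the slope of $f_0$ on $V$, and put $\tau=(4qp_I/n)^{1/3}$. On the whole line, the majorant of $-q(x-t)^2/2+(p_I/n)^{1/2}W(x)$ has a slope at $t$ distributed as $\tau\mathbb C$, by the switching relation and Brownian scaling. The localization argument of Lemma 2.2, with the Brownian maximal inequality in place of (2.3), shows that this slope equals $Z_t$ except with probability $O(n^{-c'})$. By (2.2) and Cauchy–Schwarz, the function

$$U(z)=\mathrm E|Z_t/\tau+z|-\mathrm E|\mathbb C+z|$$

is therefore $O(n^{-c'})$, uniformly in $z$ and $t$.

For $|z|\le1$, apply (2.6) with the reference drift $f_0-f_0(t)+\tau z$. This shows that each fixed derivative of $U$ is bounded on $[-1,1]$ by a power of $\log n$. Finite differences give, for $0<\eta<1/m$,

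$$|U^{(m)}(0)|\le C'\Big(\eta^{-m}\sup_{[-1,1]}|U|+\eta\sup_{[-1,1]}|U^{(m+1)}|\Big).$$

Taking $\eta$ to be a small negative power of $n$ yields $U^{(m)}(0)\to0$. The second derivative of $\mathrm E|\mathbb C+z|$ is $2\psi(z)$. Hence, uniformly on the active blocks,

$$\theta_m(t)=\tau^{1-m}\{2\psi^{(m-2)}(0)/m!+o(1)\}.$$

The leading constant is nonzero because $m\in\mathcal M$. Moreover, $\int\Phi\to|V|\int\phi^m>0$, and $\ell\lambda^m$ equals $n^{(m-1)/3}$ up to a constant and a power of $\log n$. The remainders in (3.1) and (3.2) are thus negligible, and

$$|\Delta_n|\asymp a^mn^{(m-1)/3}\asymp n^{-\gamma_m(s)}(\log n)^{-m}.$$

It remains to show that $L_n(f)$ concentrates. Under either prior, the $\rho_I(f)$ are bounded by $C'\ell^2$ and are independent when their windows do not overlap. Their sum has variance $O(\ell^3)=O(\log n/n)$. By Lemmas 2.1 and 2.2, $L_n(f)$ is within $O_P(n^{-1/2}\log n)$ of the prior mean of this sum. Since $\gamma_m(s)<\min(\gamma,1/2)$, part (iii) follows on ordering the priors by these means and taking $t_n$ to be their midpoint. $\square$

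*Proof of Theorem 2.2(ii) and Corollary 2.1(ii).* Take $f_0(x)=3/2-x$, so that both priors are supported on $\mathcal F^s$. The two prior averages of $e_n(f,\gamma)$ add up to at least

$$\mathrm P^0(\hat L_n\ge t_n)+\mathrm P^1(\hat L_n<t_n)-o(1)=1-o(1).\tag{3.3}$$

This proves Theorem 2.2(ii).

The coverage assumption in the corollary gives $\mathrm P^1(\hat r_n>t_n)\ge1-\alpha-o(1)$. The same bound then holds under $\mathrm P^0$, where $t_n>L_n(f)+n^{-\gamma}$ with probability tending to one. For the last statement, choose $m\in\mathcal M$ with $\gamma_m(0)<\gamma$ and use continuity in $s$. $\square$

*Proof of Theorem 2.1(ii).* The set $\mathcal F^0$ is complete in the $C^1$ metric. The densities $f_0$ allowed in Proposition 3.1 are dense in it. Indeed, we can mix a given density with a small multiple of $3/2-x$, make the derivative constant on a short interval, and add a constant to restore the integral.

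Choose $m\in\mathcal M$ with $\gamma_m(0)<\gamma$. By Proposition 3.1 with $s=0$ and (3.3), every nonempty open set $\mathcal O\subset\mathcal F^0$ satisfies $\liminf_n\sup_{\mathcal O}e_n(f,\gamma)\ge1/2$. By Fatou's lemma, $e_n(\cdot,\gamma)$ is lower semicontinuous. So for each $n_0$ and each rational $r<1/2$, the set

$$\{f:e_n(f,\gamma)\le r\text{ for all }n\ge n_0\}$$

is closed and has empty interior. Baire's theorem completes the proof. $\square$

## 4. Upper bounds

When $g$ is a kernel estimator, $T_0$ is a Gaussian version of the smoothed bootstrap estimate of the risk. We correct it by estimating about $\log n$ further terms of the series in Lemma 2.3.

The procedure has three tuning constants: $\sigma\in[0,1/4)$, $D>0$ and $K>0$. Put

$$\zeta=n^{-\sigma/(9+6\sigma)},\qquad H=K(\log n)^{1/3}n^{-1/(3+2\sigma)},\qquad b=\Big(\frac{\log n}{nH}\Big)^{1/2},\qquad h_j=2^{-j}H.$$

Since $H=o(n^{-1/4})$, the local average $\bar f_h(x)=\{F(x+h)-F(x-h)\}/(2h)$ is defined on all windows for $h\le H$. The estimator is built as follows.

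- Split the data into a pilot sample of size $\lfloor n/2\rfloor$ and $N=\lceil\log n\rceil$ further samples of size $n'=\lfloor n/(2N)\rfloor$.

- Let $g$ be the empirical version of $\bar f_H$ from the pilot sample. Let $p_I$ be its value at the center of $I$, truncated to $[1/B,B]$. These determine the forms $T_m$.

- Put $d_0=\bar f_H-g$ and $d_j=\bar f_{h_j}-\bar f_{h_{j-1}}$ for $j\ge1$, so that $f-g=\sum_jd_j$. Obtain $\hat d_j^{(i)}$ from $d_j$ by replacing $F$ with the empirical distribution function of sample $i$.

- For $\mathbf j=(j_1,\ldots,j_m)\in\{0,1,\ldots\}^m$, write $|\mathbf j|=\sum_ij_i$ and
$$\beta(m,\mathbf j)=n^{-1/3}\zeta^m2^{-(1+\sigma)|\mathbf j|}.$$
Call $(m,\mathbf j)$ *retained* if $1\le m\le N$ and $\beta(m,\mathbf j)>n^{-\gamma_*(\sigma)}$.

The estimator is the finite sum

$$\hat L_n\equiv T_0+\sum_{(m,\mathbf j)\text{ retained}}T_m\big(\hat d^{(1)}_{j_1},\ldots,\hat d^{(m)}_{j_m}\big).$$

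**Proposition 4.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $B$ and $\delta$, such that*

$$\hat L_n-L_n(f)=O_P\big(n^{-\gamma_*(\sigma)+2\delta+C_\delta D/K}+\ell\,n^{-cD^3}\big),$$

*uniformly over the $f\in\mathcal F$ that satisfy*

$$|\dot f(x)-\dot f(y)|\le K^{-3/2}\zeta^3(|x-y|/H)^\sigma\quad\text{for }0<|x-y|\le H.\tag{4.1}$$

*Proof.* Since $K^{-3/2}\zeta^3=b/H$, condition (4.1) and the symmetry of the local average give $|\bar f_h-f|\le b(h/H)^{1+\sigma}$ for $h\le H$. By (2.4), $\|d_0\|_\infty\le Cb$ with probability $1-O(1/n)$. Condition on a pilot sample for which this holds. Then, for all $j\ge0$,

$$\|d_j\|_\infty\le Cb\,2^{-(1+\sigma)j},\qquad\sup_x\{\mathrm E\hat d_j^{(i)}(x)^2\}^{1/2}\le Cb\,2^{j/2}.\tag{4.2}$$

The second bound holds because an empirical local average has variance at most $B/(2hn')$.

As $b\le C'\ell$, Lemmas 2.2 and 2.3 apply to the realized $g$ and $p_I$. Together with Lemma 2.1, used unconditionally, they reduce the problem to comparing $\hat L_n$ with the absolutely convergent series

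$$\sum_I\rho_I(f)=T_0+\sum_{m\ge1}\sum_{\mathbf j}T_m(d_{j_1},\ldots,d_{j_m}).$$

With the constant $C$ of (4.2), define $\Lambda$ by $C\lambda b=\zeta\Lambda$. Then $\Lambda^2=12BC^2(D/K)\log n$. By Lemma 2.3(i),

$$|T_m(d_{j_1},\ldots,d_{j_m})|\le C'(\log n)^{1/3}\frac{\Lambda^m}{\sqrt{m!}}\,\beta(m,\mathbf j).\tag{4.3}$$

Now consider the estimation error of a retained term. Relabel the factors so that $j_1$ is the largest index, and omit the superscripts. The error is

$$\sum_{i=1}^mT_m(d_{j_1},\ldots,d_{j_{i-1}},\hat d_{j_i}-d_{j_i},\hat d_{j_{i+1}},\ldots,\hat d_{j_m}).$$

By Lemma 2.3(ii), the $i$th summand equals $\int\kappa(\hat d_{j_i}-d_{j_i})$, with $\kappa$ independent of sample $i$. Local averaging is a contraction in $L_2$. So, given $\kappa$, this integral has mean zero and variance at most $(4B/n')\int\kappa^2$, whatever the value of $j_i$.

In every summand, the factor with index $j_1$ is either the centered factor or deterministic. It therefore never incurs the cost $2^{j_1/2}$ in (4.2). Since $j_1\ge|\mathbf j|/m$, $m\le N$ and $\ell\lambda=O(\sqrt{\log n})$, the root mean square error of the term is at most

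$$C'(\log n)^2\frac{\Lambda^m}{\sqrt{m!}}\,\nu(m,\mathbf j),\qquad\nu(m,\mathbf j)=n^{-1/2}\zeta^{m-1}2^{|\mathbf j|(m-1)/(2m)}.\tag{4.4}$$

To compare $\beta$ and $\nu$, put $h=n^{-1/(3+2\sigma)}2^{-|\mathbf j|/m}$. Then

$$\beta=n^{(m-1)/3}h^{m(1+\sigma)},\qquad\nu=n^{-1/2}(n^{1/3}h)^{-(m-1)/2}.$$

The first is increasing in $h$ and the second is nonincreasing. Both equal $n^{-\gamma_m(\sigma)}$ at $h=n^{-m/\{(3+2\sigma)m-1\}}$, the cell width of Section 3. It follows that

$$\min(\beta,\nu)\le n^{-\gamma_m(\sigma)}\le n^{-\gamma_*(\sigma)}.$$

A retained term thus has $\nu\le n^{-\gamma_*(\sigma)}$, and it also has $2^{|\mathbf j|}\le n$. An omitted term with $m\le N$ has $\beta\le\min(n^{-\gamma_*(\sigma)},2^{-|\mathbf j|})$. In both cases the relevant quantity, $\nu$ or $\beta$, is at most $n^{-\gamma_*(\sigma)+\delta}2^{-\delta|\mathbf j|}$.

We now sum (4.3) and (4.4), using

$$\sum_{\mathbf j}2^{-\delta|\mathbf j|}=(1-2^{-\delta})^{-m},\qquad\sum_{m\ge0}\frac{y^m}{\sqrt{m!}}\le\sqrt2\,e^{y^2}.$$

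The terms with $m\le N$ have total root mean square error at most

$$C'(\log n)^2\,n^{-\gamma_*(\sigma)+\delta}\exp\{\Lambda^2/(1-2^{-\delta})^2\}\le C'n^{-\gamma_*(\sigma)+2\delta+C_\delta D/K}.$$

By (4.3), the terms with $m>N$ contribute at most

$$C'\sum_{m>N}\frac{(2\Lambda)^m}{\sqrt{m!}}\le C'e^{-N}\exp(4e^2\Lambda^2)\le C'n^{-1+CD/K}.$$

Enlarging $C_\delta$ if necessary completes the proof. $\square$

*Proof of Theorems 2.1(i), 2.2(i) and 2.3.* For Theorem 2.1(i), take $\sigma=0$ and $\delta\in(0,1)$ with $3\delta<4/9-\gamma$. Choose $D$ with $cD^3\ge1$, and then $K$ with $C_\delta D/K\le\delta$. Condition (4.1) now asks that $\dot f$ vary by at most the fixed amount $K^{-3/2}$ over distances up to $H$. Since $H\to0$, this holds for large $n$, uniformly on any set with equicontinuous derivatives.

For Theorem 2.2(i), continuity of $\gamma_*$ gives a $\sigma\in(0,s)$ with $\gamma_*(\sigma)>\gamma$. Choose $\delta$, $D$ and $K$ as before, with $\gamma_*(\sigma)$ in place of $4/9$. Since $H^s/\zeta^3\to0$, condition (4.1) holds on all of $\mathcal F^s$ for large $n$.

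For Theorem 2.3, take $\sigma=0$ and $K=B^{-2/3}$, so that (4.1) holds on all of $\mathcal F$. Take $\delta=1/54$, and $D$ small enough that $C_\delta D/K\le\delta$. The error is then $O_P(n^{-7/18}+\ell n^{-cD^3})$. Any $\gamma$ strictly between $1/3$ and $\min(7/18,\,1/3+cD^3)$ will do. $\square$

*Proof of Corollary 2.1(i).* Only the statement about the ratio needs proof. Decompose $W$ on $J$ into a bridge and an independent linear part. This writes $S_JY_I^f(t)$ as a $N(0,p_I/(3n\ell))$ variable plus an independent variable, so $\rho_I(f)\ge c\ell(n\ell)^{-1/2}$. Lemma 2.2 with $D$ large gives $R_n(f)\ge c'n^{-1/3}(\log n)^{-1/6}$ on $\mathcal F$. The claim now follows from Lemma 2.1. $\square$

## 5. Discussion and open questions

For confidence bands, Kosorok's question has a two-part answer. On $\mathcal F$, where no estimator has a better minimax rate than $\hat f_n$, there is a band with uniform coverage tending to one whose radius is asymptotically equivalent to the true error. However, the $n^{-1/2}$ precision of his Proposition 3.1 cannot be kept, even when $\dot f$ is continuous. In that case the price is a factor $n^{1/18}$, up to arbitrarily small powers of $n$.

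The obstruction applies to every bootstrap. If an estimate of the law of $L_n(f)$ has Kolmogorov error below $1/4$, its median is within $2n^{-1/2}$ of $R_n(f)$, by Lemma 2.1. Theorem 2.1(ii) then shows that no such estimate is consistent at every $f\in\mathcal F^0$. In contrast, continuity of $\dot f$ suffices for the pointwise smoothed bootstrap of [16].

Theorem 2.2 does not determine the exponent on the intervals $[s_m,s_{m-1})$ with $m\notin\mathcal M$, and these include every odd $m$. The symmetry of $\psi$ suggests that the upper bound can be improved there. We also do not know whether $\mathcal M$ contains every positive even integer. On the full class $\mathcal F$, we have shown only that the minimax exponent lies in $(1/3,4/9]$, and it may depend on $B$.

Our results identify powers of $n$ and leave smaller factors open. The bands of Corollary 2.1 are conservative, and the estimator of Section 4 was designed for the proof rather than for computation. A practical resampling scheme with the same accuracy would be valuable, as would an extension to current status data.

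## References

[1] Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. *Bernoulli* **20** 231–244.

[2] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[3] Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

[4] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[6] Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* 31–44. Kluwer, Dordrecht.

[7] Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

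[8] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

[9] Durot, C. and Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

[10] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

[11] Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

[12] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[13] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

[14] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

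[15] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[16] Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. *IMS Collections* **1** 282–292. arXiv:0805.2470.

[17] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[18] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[19] Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38** 1953–1977.
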